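# UNIFORM LAWS OF LARGE NUMBERS FOR A SINGLE RUN OF A METROPOLIS SAMPLER

Claude

*Autonomous unpublished manuscript*

When a Markov chain sampler is run with the same random numbers for every value of a parameter, the resulting estimate is a very irregular function of that parameter. We prove that it still converges uniformly if the sampler chooses at each step among finitely many nonexpanding maps, as the random walk Metropolis and independence samplers do. On compact state and parameter spaces, continuity conditions and uniqueness of the invariant law suffice. Convergence then holds for every completely uniformly distributed driving sequence, so one null set serves for all targets. The law extends to random walk samplers for light-tailed targets on $\mathbb R^d$, and it can fail for Hamiltonian Monte Carlo. For uniformly ergodic samplers with a parameter-free proposal and a finite-dimensional Lipschitz parametrization, the uniform error for a bounded function after $m$ steps is $O(\sqrt{\log m/m})$. This order is exact for a class of random walk samplers on tori of dimension at least two. Under standard conditions on the likelihood, the uniform law makes stable Monte Carlo EM with recycled random numbers converge for every simulation schedule tending to infinity.

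*AMS subject classifications.* Primary 65C05; secondary 60J22, 60F15, 37H15.

*Key words and phrases.* Common random numbers, completely uniformly distributed sequence, Metropolis–Hastings algorithm, Monte Carlo EM algorithm, uniform law of large numbers.

**Introduction.** Many statistical procedures involve a function $\theta\mapsto\pi_\theta(S)$, where the law $\pi_\theta$ can only be sampled by a Markov chain $\{X_k^\theta\}$. A computer produces this chain from a stream of random numbers, which we call the *seed*. Holding the seed fixed turns the ergodic average into a function of $\theta$ that can be maximized, inverted or iterated. The usual justification is a uniform law of large numbers,

$$\sup_{\theta\in\Theta}\Big|\frac1m\sum_{k=1}^m S(X_k^\theta)-\pi_\theta(S)\Big|\longrightarrow0. \tag{1}$$

The ergodic theorem does not give (1), because its null set depends on $\theta$. For the random walk Metropolis algorithm, continuity does not help either. A small change of $\theta$ eventually reverses one acceptance decision, and if the increments have a density, the two chains never meet again.

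The question arose in the study of the Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990). Chan and Ledolter (1995) relied on a law such as (1), and Sherman, Ho and Dalal (1999) obtained one for many independent runs. Fort and Moulines (2003) considered it unavailable for a single run. They built a convergence proof that avoids it, using fresh random numbers and a sufficiently fast simulation schedule. For the simulated method of moments, (1) is known under a contraction or a Lipschitz condition on the simulated path [Duffie and Singleton (1993)], and for order-preserving dynamics [Santos (2010)]. A random walk Metropolis chain has none of these properties.

A related question is which deterministic seeds give a consistent sampler. For finite state spaces, completely uniformly distributed (CUD) sequences do [Chentsov (1967); Owen and Tribble (2005)]. Chen, Dick and Owen (2011) extended this to continuous spaces when the update has a coupling region or is contracting. These conditions again exclude random walk Metropolis.

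This paper answers both questions for that algorithm and for a general class containing it. The discontinuities of the acceptance step turn out to be harmless, whereas expansion can destroy the uniform law. Suppose that a sampler chooses among finitely many maps that do not expand distances on average. On compact spaces, under continuity conditions and uniqueness of the invariant law, we prove (1) for every CUD seed, uniformly in the starting point as well. No rate of ergodicity is needed. To our knowledge, the statement for random walk Metropolis is new even for a single target. We also treat light-tailed targets on $\mathbb R^d$, and show that (1) fails for exact Hamiltonian Monte Carlo on the von Mises family with a short integration time. Finally, we bound the rate in (1) for uniformly ergodic samplers with a parameter-free proposal. For a class of random walk samplers on tori, this rate is exact and slower than $m^{-1/2}$, so there is no functional central limit theorem.

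The method is to follow both outcomes of every decision that a small perturbation could reverse. Such decisions are rare, so the resulting tree is too thin to contain an atypical path. Our first theorem is related to the invariance principle for linear and smooth random maps [Ledrappier (1986); Crauel (1990); Avila and Viana (2010)]. It is also related to the vanishing entropy of piecewise isometries [Buzzi (2001)] and to Agafonov's (1968) theorem on finite automata. The proof uses none of these results.

Section 1 fixes the setting. Section 2 gives the uniform law and the counterexample, Section 3 the rate of convergence, and Section 4 the application to MCEM. The proofs are in Sections 5–7.

**1. Samplers driven by a common seed.** Let $\Theta$, $\mathcal X$ and $\mathcal U$ be Polish spaces with fixed metrics, and let $\nu$ be a probability on $\mathcal U$. A *sampler* is a measurable map $(\theta,x,u)\mapsto F_\theta(x,u)\in\mathcal X$. Its kernel $P_\theta(x,\cdot)$ is the law of $F_\theta(x,U)$ for $U\sim\nu$. Given a seed $\{u_k\}_{k\ge1}$ in $\mathcal U$, set

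$$X_0^{\theta,x}:=x,\qquad X_k^{\theta,x}:=F_\theta(X_{k-1}^{\theta,x},u_k),\qquad \rho_m^{\theta,x}:=\frac1m\sum_{k=1}^m\delta_{X_k^{\theta,x}}.$$

For a Metropolis–Hastings sampler, $u=(\xi,v)$, where $v$ is uniform on $(0,1)$ and independent of $\xi$, and

$$F_\theta(x,u)=\begin{cases}G_\theta(x,\xi),& v\le\alpha_\theta(x,\xi),\\ x,&\text{otherwise.}\end{cases}\tag{2}$$

The *random walk sampler* for $\pi_\theta\propto e^{-H_\theta}$ has symmetric increments $\xi$, proposal $G_\theta(x,\xi)=x+\xi$ and $\alpha_\theta(x,\xi)=1\wedge e^{H_\theta(x)-H_\theta(x+\xi)}$.

A seed is *CUD* if, for every $N$, the empirical law of the blocks $(u_{k+1},\dots,u_{k+N})$, $k\le m$, converges weakly to $\nu^{\otimes N}$. An *i.i.d. seed* consists of independent variables with law $\nu$. It is CUD with probability one (w.p.1). The image of a CUD seed under an almost everywhere continuous map is CUD for the image law, so increments may be generated by inversion from uniform numbers.

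We write $\operatorname{osc}(f):=\sup f-\inf f$ and $\|\mu-\mu'\|_{TV}:=\sup_A|\mu(A)-\mu'(A)|$.

**2. The uniform law of large numbers.**

2.1. *Assumptions.*

U1. Every compact subset of $\mathcal X$ has upper box dimension at most $d<\infty$.

U2. There are continuous maps $F^1,\dots,F^b:\Theta\times\mathcal X\times\mathcal U\to\mathcal X$ and a measurable *decision* $J$ with values in $\{1,\dots,b\}$ such that $F_\theta(x,u)=F_\theta^{J(\theta,x,u)}(x,u)$. For every $(\theta,x)$ and $\nu$-almost every $u$, $J$ is constant near $(\theta,x,u)$.

U3. For each $\theta$, every map $F^j_\theta(\cdot,u)$ is $L_\theta(u)$-Lipschitz, where $L_\theta$ is measurable and $\log^+L_\theta\in L^1(\nu)$. We set
$$\chi_\theta:=\int\log L_\theta\,d\nu\in[-\infty,\infty).$$

Assumption U3 concerns the branches only. The map $F_\theta(\cdot,u)$ itself may be discontinuous.

EXAMPLE (Metropolis samplers). A sampler (2) with continuous $G$ and $\alpha$ satisfies U2 with $b=2$. It satisfies U3 with $\chi_\theta=0$ whenever $G_\theta(\cdot,\xi)$ is 1-Lipschitz. This covers:

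- random walk proposals on $\mathbb R^d$ or a torus, including coordinatewise ones and ones whose scale depends continuously on $\theta$;
- independence proposals;
- Langevin proposals $x-\gamma\nabla H_\theta(x)+\sqrt{2\gamma}\,\xi$, if $H_\theta$ is convex with a $2/\gamma$-Lipschitz gradient.

A random walk on a convex body, with continuous $H$ and increments having a density, is also covered. There the accepting branch is taken to be the projection of $x+\xi$ on the body.

2.2. *Convergence.* The first result allows the parameter and the starting point to be chosen after the whole seed has been seen.

THEOREM 1. *Assume* U1–U3 *and let the seed be CUD. Let $m_n\to\infty$ and $\theta_n\to\theta$, and let $x_n\in\mathcal X$ be arbitrary. If $\rho_{m_n}^{\theta_n,x_n}$ converges weakly to a probability $\rho$, then*

$$\|\rho P_\theta-\rho\|_{TV}\le\sqrt{d\,\chi_\theta^+/2}.$$

*In particular, $\rho$ is invariant for $P_\theta$ if $\chi_\theta\le0$.*

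THEOREM 2. *Assume* U1–U3. *Let $\Theta$ be compact and suppose that, for each $\theta$, $\chi_\theta\le0$ and $P_\theta$ has a unique invariant probability $\pi_\theta$. Let $K_0\subseteq\mathcal X$ be nonempty. Let the seed be CUD and such that*

$$\inf_{K\text{ compact}}\ \limsup_m\ \sup_{\theta\in\Theta,\,x\in K_0}\rho_m^{\theta,x}(K^c)=0.\tag{3}$$

*Then, for every bounded continuous $S$,*

$$\lim_m\ \sup_{\theta\in\Theta,\,x\in K_0}\big|\rho_m^{\theta,x}(S)-\pi_\theta(S)\big|=0.\tag{4}$$

*If $\mathcal X$ is compact,* (4) *therefore holds with $K_0=\mathcal X$ for every CUD seed.*

REMARK 3. The set $\Theta$ may be infinite-dimensional. For instance, it may consist of all 1-Lipschitz energies $H$ on a torus with $H(0)=0$.

The CUD condition cannot be weakened. Let $\mathcal U=[0,1]^r$. The shift register $F(x,u)=(x_2,\dots,x_N,u)$ on $\mathcal U^N$ satisfies the hypotheses, and (4) for all shift registers is the definition of a CUD seed. Thus the CUD seeds are exactly those that work for all the samplers of Theorem 2 on compact spaces.

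2.3. *Unbounded state spaces.* We now verify (3) for the random walk sampler on $\mathbb R^d$. The increments take values in a closed set $\Xi\subseteq\mathbb R^d$, and their law does not depend on $\theta$.

R1. $\Theta$ is compact, $(\theta,x)\mapsto H_\theta(x)$ is continuous, and $\inf_\theta H_\theta(x)\to\infty$ as $|x|\to\infty$. The law $\pi_\theta\propto e^{-H_\theta}$ is the only invariant probability of $P_\theta$.

R2. There are bounded, relatively open sets $E_1,\dots,E_r\subseteq\Xi$ of positive probability such that, for every $R$,
$$\lim_{|x|\to\infty}\ \inf_\theta\ \max_{i\le r}\ \inf_{|y-x|\le R,\ \xi\in E_i}\{H_\theta(y)-H_\theta(y+\xi)\}=\infty.$$

THEOREM 4. *Assume* R1 *and* R2*, and let $K_0$ be compact.*

(i) *For every CUD seed with $\limsup_m m^{-1}\sum_{k\le m}|\log v_k|<\infty$,* (4) *holds for all bounded continuous $S$.*

(ii) *For an i.i.d. seed, w.p.1,* (4) *holds for all continuous $S$ such that $|S|\le C(1+|H_\theta|)^p$ for some $C,p$ and all $\theta$.*

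For Gaussian increments, R2 follows from the conditions of Jarner and Hansen (2000), taken uniformly in $\theta$. These are that $|\nabla H_\theta(x)|\to\infty$ and that $\langle\nabla H_\theta(x),x\rangle\ge c|x||\nabla H_\theta(x)|$ for large $|x|$. It suffices to take for the $E_i$ the balls of radius $c/8$ centered on a $c/8$-net of the unit sphere.

EXAMPLE (Poisson counts with random effects). In the running example of Fort and Moulines (2003), counts $Y_k$ have intensities $e^{\theta+z_k}$, where $z$ is a stationary Gaussian autoregression of order one. The posterior energy is

$$H_\theta(z)=\tfrac12z^{\top}Qz+\sum_k(e^{\theta+z_k}-Y_kz_k),$$

where the precision matrix $Q$ is strictly diagonally dominant. The sampler updates a random coordinate with a positive symmetric increment density. It is irreducible, so R1 holds for $\theta$ in any compact interval.

Let $|z_i|=\max_k|z_k|$. Then $\operatorname{sign}(z_i)\,\partial_iH_\theta(y)\ge c|z_i|-C$ for $y$ within a fixed distance of $z$. Hence R2 holds with the segments $\pm(1,2)e_i$, where $\{e_i\}$ is the canonical basis. The sufficient statistic $S(z)=\sum_ke^{z_k}$ is at most $C(1+|H_\theta|)$, so Theorem 4(ii) applies to it.

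2.4. *Expanding samplers.* Let $\mathcal X=\Theta=\mathbb R/2\pi\mathbb Z$, $\pi_\theta\propto e^{\cos(x-\theta)}$ and $S(x)=e^{\mathrm ix}$. Then $\pi_\theta(S)=ae^{\mathrm i\theta}$ with $a>0$. Let $\Phi_u(y)$ be the position at time $t$ of the solution of $\ddot y=-\sin y$ with initial position $y$ and velocity $u$. Exact Hamiltonian Monte Carlo is the sampler

$$F_\theta(x,u)=\theta+\Phi_u(x-\theta),\qquad \nu=\mathcal N(0,1).$$

THEOREM 5. *For all small $t>0$, this sampler satisfies* U1–U3 *with $\chi_\theta\le t^2/2$, and its kernels satisfy a common Doeblin condition. Nevertheless, for every $x$ and an i.i.d. seed,*

$$\liminf_m\ \sup_\theta|\rho_m^{\theta,x}(S)-\pi_\theta(S)|\ge a\qquad\text{w.p.1}.$$

So the condition $\chi_\theta\le0$ cannot be replaced by $\chi_\theta\le\varepsilon$ for any $\varepsilon>0$. The proof finds a parameter at which the run samples approximately from the *reciprocal* of the target density. Exceptional parameters of a similar nature occur for random matrix products [Gorodetski and Kleptsyn (2021)].

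**3. Rate of convergence.** In this section the seed is i.i.d., the starting point $x$ is fixed, and $S$ is real-valued. We write

$$\mathcal E_m:=\sup_\theta|\rho_m^{\theta,x}(S)-\pi_\theta(S)|.$$

3.1. *An upper bound.* Consider a sampler (2) whose proposal map does not depend on $\theta$. Assumptions U1–U3 are not needed here. Let $\mathcal N(\delta)$ be the least number of sets $\Theta_i$ covering $\Theta$ for which there are measurable functions $\underline\alpha_i,\overline\alpha_i$ with

$$\underline\alpha_i\le\alpha_\theta\le\overline\alpha_i\quad(\theta\in\Theta_i),\qquad\sup_y\mathbb E\big[(\overline\alpha_i-\underline\alpha_i)(y,\xi)\big]\le\delta.$$

THEOREM 6. *Suppose that, for each $\theta$, $\pi_\theta$ is invariant for $P_\theta$ and the Poisson equation $\hat S_\theta-P_\theta\hat S_\theta=S-\pi_\theta(S)$ has a solution with $\operatorname{osc}(\hat S_\theta)\le\tau$. Then, for all $m\ge1$ and $\delta,s>0$, outside an event of probability at most $e^{-s}$,*

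$$\mathcal E_m\le6\tau\sqrt{\delta+\frac{\log(2\mathcal N(\delta))+s}{m}}.$$

The hypothesis holds for bounded $S$ under a Doeblin condition that is uniform in $\theta$. If $\mathcal N(\delta)<\infty$ for all $\delta$, the Borel–Cantelli lemma gives $\mathcal E_m\to0$ w.p.1.

Suppose next that $\Theta\subset\mathbb R^l$ is compact and that $\alpha_\theta$ is uniformly Lipschitz in $\theta$. This is the case in an exponential family with a bounded sufficient statistic and a Lipschitz natural parameter. Then $\mathcal N(\delta)\le(C/\delta)^l$, and the choice $\delta=1/m$, $s=2\log m$ gives

$$\mathcal E_m=O\big(\sqrt{\log m/m}\big)\qquad\text{w.p.1}.\tag{5}$$

3.2. *The logarithm is necessary.* For independent observations, a smooth parametric class has uniform error of order $m^{-1/2}$. The random walk sampler behaves differently.

THEOREM 7. *Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and let $H$ be a real trigonometric polynomial having two linearly independent frequencies. Let $\Theta\subset(0,\infty)$ be a nondegenerate compact interval and let $\pi_\theta\propto e^{-\theta H}$. Use the random walk sampler with an increment density $q$ such that $0<q_-\le q\le q_+<\infty$. Let $S$ be bounded, measurable and not almost everywhere constant. Then there are $0<c<C$ such that, with probability tending to one,*

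$$c\sqrt{\log m/m}\le\mathcal E_m\le C\sqrt{\log m/m}.$$

In particular, the process $\theta\mapsto\sqrt m\{\rho_m^{\theta,x}(S)-\pi_\theta(S)\}$ is not tight in the supremum norm. The hypothesis on $H$ forces $d\ge2$. We have not determined the exact rate in dimension one.

**4. An application to the Monte Carlo EM algorithm.** Let $\Theta\subseteq\mathbb R^l$. Let the complete data likelihood be $\exp\{\phi(\theta)+\langle S(z),\psi(\theta)\rangle\}$, with integral $g(\theta)\in(0,\infty)$ and posterior law $\pi_\theta$. Set $\bar S(\theta):=\pi_\theta(S)$.

M1. The functions $g$ and $\bar S$ are continuous, and the sets $\{g\ge c\}$, $c>0$, are compact. For $s$ in a convex set containing $S(\mathcal X)$, the function $\phi+\langle s,\psi\rangle$ has a unique maximizer $\hat\theta(s)$, which is continuous in $s$.

M2. If $\mathcal L$ is the set of fixed points of the EM map $T:=\hat\theta\circ\bar S$, then $g(\mathcal L)$ has empty interior.

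We use the same seed at every iteration, as Nielsen (2000) did for independent simulation:

$$\theta_{n+1}:=\hat\theta\big(\rho_{m_n}^{\theta_n,x_n}(S)\big),\qquad x_n\in K_0.\tag{6}$$

The *stable* version, as in Fort and Moulines (2003), uses compact sets $\mathcal K_p\subset\operatorname{int}\mathcal K_{p+1}$ that exhaust $\Theta$, with $\theta_0\in\mathcal K_0$. Whenever an update leaves the current set, the parameter is reset to $\theta_0$ and the next set becomes current.

COROLLARY 8. *Assume* M1 *and* M2*. Fix $\theta_0$ and a seed for which* (4) *holds for $S$ on every compact subset of $\Theta$. Let $m_n\to\infty$ and $x_n\in K_0$ be arbitrary; they may depend on the seed.*

(i) *The stable algorithm is reset finitely often, $g(\theta_n)$ converges, and $\operatorname{dist}(\theta_n,\mathcal L)\to0$.*

(ii) *There is $m_*$, depending on the seed and on $\theta_0$, such that the same convergence holds for* (6) *without resets whenever $\inf_nm_n\ge m_*$.*

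With fresh seeds, Fort and Moulines (2003) assume a uniform $L^p$ bound on the Monte Carlo error and $\sum_nm_n^{-p/2}<\infty$. Corollary 8 needs no growth condition. It therefore covers any data-driven rule, such as that of Booth and Hobert (1999), on the event that the rule lets $m_n$ tend to infinity.

EXAMPLE (Poisson counts, continued). Suppose that the counts are not all zero. Fort and Moulines (2003) verify M1 and show that $\mathcal L$ is discrete, which gives M2. By Theorem 4(ii), Corollary 8 applies to almost every seed, for any compact $K_0$.

**5. Proofs of Theorems 1, 2 and 6.**

5.1. *A bound for branching paths.*

LEMMA 9. *Let $U_1,\dots,U_N$ be i.i.d. with law $\nu$. Let $f^j:\mathcal X\times\mathcal U\to\mathcal X$, $A(y,u)\subseteq\{1,\dots,b\}$ and $c:\mathcal X^2\to\mathbb R$ be measurable, with*

$$\int\sum_{j\in A(y,u)}e^{c(y,f^j(y,u))}\,\nu(du)\le1\qquad\text{for all }y.\tag{7}$$

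*Call a path $(y_0,\dots,y_N)$ admissible if $y_i=f^{j_i}(y_{i-1},U_i)$ with $j_i\in A(y_{i-1},U_i)$ for all $i$. Let $R\subseteq\mathcal X$ be finite. With probability at least $1-e^{-s}$, every admissible path with $y_0\in R$ satisfies*

$$\sum_{i=1}^Nc(y_{i-1},y_i)\le\log|R|+s.$$

PROOF. Sum $\exp\sum_ic(y_{i-1},y_i)$ over $y_0\in R$ and all admissible words $(j_1,\dots,j_N)$. By (7) and successive conditioning, this sum has expectation at most $|R|$. Apply Markov's inequality. □

5.2. *Proof of Theorem 1.* Write $P=P_\theta$ and $\chi=\chi_\theta^+$. Fix a continuous $\varphi:\mathcal X\to[0,1]$ and $\beta,\varepsilon>0$. By U2 and dominated convergence, $P\varphi$ is continuous.

*Step 1: a limiting block.* Fix $N$. Along the run with parameter $\theta_n$ started at $x_n$, let $j_k$ be the decision taken at step $k$. Consider the empirical law, over $1\le k\le m_n$, of

$$(\theta_n;\ X_k,\dots,X_{k+N};\ u_{k+1},\dots,u_{k+N};\ j_{k+1},\dots,j_{k+N}).$$

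These laws are tight because their marginals are. Let $(\theta;Y_0,\dots,Y_N;U_1,\dots,U_N;I_1,\dots,I_N)$ be distributed as a weak limit point. Each $Y_i$ has law $\rho$, and the $U_i$ are i.i.d. with law $\nu$ because the seed is CUD. Closed conditions pass to the limit, so w.p.1,

$$Y_i=F_\theta^{I_i}(Y_{i-1},U_i),\qquad(\theta,Y_{i-1},U_i)\in\overline{\{J=I_i\}}.\tag{8}$$

We do not know that $Y_0$ is independent of the $U_i$, and we will not use this.

*Step 2: ambiguous decisions are rare.* Give the product space the maximum metric and set

$$A_r(y,u):=\big\{j:\operatorname{dist}\big((\theta,y,u),\{J=j\}\big)\le r\big\}.$$

This set contains $J(\theta,y,u)$. Choose a compact $K$ with $\rho(K^c)\le\varepsilon$, and write $K^\delta$ for its closed $\delta$-neighborhood. By U2, each $z\in K$ has a radius $r_z>0$ with $\nu\{u:|A_{r_z}(z,u)|>1\}\le\varepsilon$. Cover $K$ by finitely many balls $B(z,r_z/3)$, and take $\delta$ smaller than all their radii. For $y\in K^\delta$, one of the centers $z$ satisfies $A_\delta(y,u)\subseteq A_{r_z}(z,u)$ for all $u$. Hence

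$$\nu\{u:|A_\delta(y,u)|>1\}\le\varepsilon,\qquad y\in K^\delta.\tag{9}$$

Decrease $\delta$ so that $\varphi$ and $P\varphi$ differ by at most $\varepsilon$ between a point of $K$ and any point within distance $\delta$ of it. Neither $K$ nor $\delta$ depends on $N$.

Set $C:=be^\beta$ and

$$c(y,y'):=\beta\{\varphi(y')-P\varphi(y)\}-\beta^2/8-C\varepsilon-C\,\mathbb 1_{\{y\notin K^\delta\}}.$$

Then (7) holds with $f^j=F^j_\theta$ and $A=A_\delta$. Indeed, consider the integral of $\sum_{j\in A_\delta(y,u)}e^{\beta\{\varphi(F^j_\theta(y,u))-P\varphi(y)\}}$. The term $j=J(\theta,y,u)$ contributes at most $e^{\beta^2/8}$, by Hoeffding's lemma. The other terms contribute at most $C\varepsilon$ if $y\in K^\delta$, by (9), and at most $C$ in any case.

*Step 3: shadowing.* Let $R$ be a smallest $\delta e^{-(\chi+\varepsilon)N}$-net of $K$. By U1,

$$\limsup_NN^{-1}\log|R|\le d(\chi+\varepsilon).$$

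Let $\Omega_N$ be the event on which the following three conditions hold:

- $Y_0\in K$;
- $\max_{i\le N}\sum_{k\le i}\log L_\theta(U_k)\le(\chi+\varepsilon)N$;
- the conclusion of Lemma 9 holds with $s=\log N$.

The last two conditions involve only the $U_i$. By the strong law of large numbers and Lemma 9, $\mathbb P(\Omega_N^c)\le\varepsilon+o(1)$.

On $\Omega_N$, let $y_0\in R$ be nearest to $Y_0$ and set $y_i:=F^{I_i}_\theta(y_{i-1},U_i)$. The two paths use the same branches, so U3 gives $\operatorname{dist}(y_i,Y_i)\le\delta$ for all $i\le N$. By (8), $I_i\in A_\delta(y_{i-1},U_i)$, so the path $\{y_i\}$ is admissible. Moreover, $y_i\notin K^\delta$ implies $Y_i\notin K$. Therefore, on $\Omega_N$,

$$\beta\sum_{i=1}^N\{\varphi(Y_i)-P\varphi(Y_{i-1})\}\le\log(N|R|)+N\Big(\frac{\beta^2}8+(C+2\beta)\varepsilon\Big)+(C+2\beta)\sum_{i=0}^N\mathbb 1_{\{Y_i\notin K\}}.$$

Off $\Omega_N$, the left side is at most $\beta N$. Take expectations, divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$. This gives

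$$\beta\{\rho(\varphi)-\rho P(\varphi)\}\le d\chi+\beta^2/8.$$

Optimizing over $\beta$ and taking the supremum over $\varphi$ proves the theorem. □

5.3. *Proof of Theorem 2.* Let $m_n\to\infty$, $\theta_n\to\theta$ and $x_n\in K_0$. By (3), the measures $\rho_{m_n}^{\theta_n,x_n}$ are tight. By Theorem 1 and uniqueness, they converge weakly to $\pi_\theta$.

This also shows that $\theta\mapsto\pi_\theta(S)$ is continuous. Indeed, given $\theta_n\to\theta$ and $x\in K_0$, apply the statement to each fixed $\theta_n$ to choose $m_n\ge n$ with $|\rho_{m_n}^{\theta_n,x}(S)-\pi_{\theta_n}(S)|\le1/n$. Then $\pi_{\theta_n}(S)\to\pi_\theta(S)$.

It follows that $\rho_{m_n}^{\theta_n,x_n}(S)-\pi_{\theta_n}(S)\to0$ along all sequences as above. Since $\Theta$ is compact, this is (4). □

5.4. *Proof of Theorem 6.* Set $\lambda:=\{\log(2\mathcal N(\delta))+s\}/m$ and $\beta:=\sqrt{\lambda+\delta}$. Since $|S-\pi_\theta(S)|\le\tau$, we may assume $\beta\le1$.

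Choose $\theta_i\in\Theta_i$, and write $P_i$, $\pi_i$ and $\hat S_i$ for the corresponding objects. Allow acceptance when $v\le\overline\alpha_i(y,\xi)$, and allow rejection when $v>\underline\alpha_i(y,\xi)$. Every run with $\theta\in\Theta_i$ is then admissible, and both branches are allowed with probability at most $\delta$.

Let $\varphi=\pm\hat S_i/\tau$. As in Step 2 above, (7) holds with

$$c(y,y')=\beta\{\varphi(y')-P_i\varphi(y)\}-\beta^2/8-e\delta.$$

Apply Lemma 9 with $R=\{x\}$ to each $i$ and each sign. Outside an event of probability at most $2\mathcal N(\delta)e^{-m\lambda}=e^{-s}$, all $i$ and all $\theta\in\Theta_i$ satisfy

$$\Big|\frac1m\sum_{k=1}^m\{\hat S_i(X_k^{\theta,x})-P_i\hat S_i(X_{k-1}^{\theta,x})\}\Big|\le\tau\Big(\frac{\lambda+e\delta}\beta+\frac\beta8\Big)\le3\tau\beta.$$

By the Poisson equation, this average differs from $\rho_m^{\theta,x}(S)-\pi_i(S)$ by at most $\tau/m\le2\tau\beta$. Finally,

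$$|\pi_\theta(S)-\pi_i(S)|=|\pi_\theta(P_\theta-P_i)\hat S_i|\le\tau\delta\le\tau\beta.$$

Adding the three bounds completes the proof. □

**6. Proofs of Theorems 4 and 5 and of Corollary 8.**

6.1. *Proof of Theorem 4.* Call $r$ consecutive steps a *sweep* if their increments lie in $E_1,\dots,E_r$, in that order. Let $p_0>0$ be the probability of a sweep. Two facts hold along every run.

(a) Step $k$ raises $H_\theta$ by at most $|\log v_k|$.

(b) For every $M$ there is $B_M$, independent of $\theta$, such that a sweep begun where $H_\theta>B_M$ contains a step that lowers $H_\theta$ by at least $M$.

Fact (a) is the acceptance rule. Fact (b) follows from R2, because the chain moves a bounded distance during a sweep and downhill proposals are accepted.

PROOF OF (i). The energy is bounded below, and it is bounded on $\Theta\times K_0$. By (a), there is $C$ such that, for all large $m$, the downward steps of $H_\theta$ up to time $2m$ total at most $Cm$, uniformly in $\theta$ and $x\in K_0$.

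Fix $\ell\ge1$. Call a time $k$ regular if one of the $\ell$ successive blocks of length $r$ following $k$ is a sweep. The $E_i$ are open and the seed is CUD, so irregular times have upper density at most $(1-p_0)^\ell$.

Suppose that $k$ is regular and $H_\theta(X_k)>B_M+M$. Then the downward steps in $(k,k+\ell r]$ total at least $M$: either the energy falls to $B_M$ before the sweep, or (b) applies. Each step lies in at most $\ell r$ such windows. Hence

$$\limsup_m\sup_{\theta,\,x\in K_0}\rho_m^{\theta,x}(H_\theta>B_M+M)\le(1-p_0)^\ell+C\ell r/M.$$

Choosing $\ell$ and then $M$ large gives (3), by R1. Theorem 2 applies. □

PROOF OF (ii). We dominate all runs by one stationary queue, following Loynes (1962). Extend the seed to negative times and cut it into blocks of length $r$. Let $\sigma_n$ indicate that block $n$ is a sweep, and let $A_n$ be the sum of $|\log v_k|$ over that block.

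Take $M>r/p_0$, so that $\mathbb Ee^{\lambda(A_1-M\sigma_1)}<1$ for some $\lambda\in(0,1)$. Take $B\ge B_M$ positive and larger than $H$ on $\Theta\times K_0$. By (a) and (b), $Z_n:=H_\theta(X_{nr})-B$ satisfies

$$Z_n\le(Z_{n-1}-M\sigma_n)^++A_n,\qquad Z_0\le0.$$

Consequently,

$$Z_n\le Q_n:=\sup_{j\le n}\Big\{A_j+\sum_{i=j+1}^n(A_i-M\sigma_i)\Big\}.$$

Summing a geometric series shows that $\mathbb Ee^{\lambda Q_n}<\infty$. Throughout block $n+1$, every run has energy at most $B+Q_n+A_{n+1}$. This sequence is stationary and ergodic, and it has all moments. By Birkhoff's theorem, w.p.1 and for every integer $p$,

$$\lim_{B'\to\infty}\limsup_m\sup_{\theta,\,x\in K_0}\rho_m^{\theta,x}\big((1+|H_\theta|)^p\,\mathbb 1_{\{H_\theta>B'\}}\big)=0.$$

Part (i) applies w.p.1. By weak convergence and lower semicontinuity, the same tail bound then holds for $\pi_\theta$, uniformly in $\theta$. Truncating $S$ and using (i) gives (4). □

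6.2. *Proof of Theorem 5.* Let $t\le1$. The variational equation is $\ddot\eta=-\eta\cos y$, and comparison gives

$$\cos t\le\partial_y\Phi_u(y)\le\cosh t,\qquad\sin t\le\partial_u\Phi_u(y)\le\sinh t.$$

Thus $\Phi_u$ is a diffeomorphism of the circle, and U1–U3 hold with $b=1$ and $\chi_\theta\le\log\cosh t\le t^2/2$. The second pair of bounds shows that the transition density is bounded below, which is Doeblin's condition.

Consider the Feller chain on the circle driven by the *inverse* maps, $y\mapsto\Phi_U^{-1}(y)$. Let $\tilde\pi_t$ be an ergodic invariant law for it. Integrating the equation of motion gives, uniformly in $y$,

$$\Phi_u^{\pm1}(y)=y\pm\big(tu-\tfrac12t^2\sin y\big)+O\big(t^3(1+|u|)\big).$$

For smooth $f$, it follows that

$$\mathbb Ef(\Phi_U^{-1}(y))-f(y)=\tfrac12t^2\{f''(y)+f'(y)\sin y\}+O(t^3).$$

Every limit point of $\tilde\pi_t$ as $t\to0$ therefore annihilates $f''+f'\sin y=e^{\cos y}(e^{-\cos y}f')'$ for all smooth $f$. The only such law has density proportional to $e^{-\cos y}$. Hence $\tilde\pi_t(S)\to-a$. Fix $t$ so small that $|\tilde\pi_t(S)-a|\ge a$.

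Run the inverse chain backward in time, in stationarity. This gives a two-sided sequence $(Y_k,U_k)$ in which the $U_k$ are i.i.d. standard normal, $\{Y_k\}$ is ergodic with marginal $\tilde\pi_t$, and $Y_{k-1}=\Phi_{U_k}^{-1}(Y_k)$. Use $\{U_k\}_{k\ge1}$ as the seed and set $\theta^*:=x-Y_0$. Then $X_k^{\theta^*,x}=\theta^*+Y_k$ for all $k\ge0$, so w.p.1

$$|\rho_m^{\theta^*,x}(S)-\pi_{\theta^*}(S)|\longrightarrow|\tilde\pi_t(S)-a|\ge a.$$

The event in the theorem is a Borel set of seeds, by continuity in $\theta$. It therefore has probability one. □

6.3. *Proof of Corollary 8.* By Jensen's inequality and uniqueness of the maximizer, $g\circ T\ge g$, with equality only on $\mathcal L$. Let $c>0$ lie outside $g(\mathcal L)$. The continuous function $g\circ T$ exceeds $c$ on the compact set $\{g\ge c\}$, so its minimum there exceeds $c$. By (4) and the continuity of $g\circ\hat\theta$, there is $m(c)$ such that

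$$g(\theta_n)\ge c,\quad m_n\ge m(c)\quad\Longrightarrow\quad g\big(\hat\theta(\rho_{m_n}^{\theta_n,x_n}(S))\big)\ge c.\tag{10}$$

By M2, we may choose such a $c\le g(\theta_0)$. With $m_*=m(c)$, the sequence in (ii) stays in $\{g\ge c\}$. In (i), suppose that there were infinitely many resets. One of them would occur when the current set contains $\{g\ge c\}$ and all later $m_n$ exceed $m(c)$. By (10) it would be the last, which is a contradiction.

In both cases $\{\theta_n\}$ stays in a compact set and eventually obeys (6). If $\liminf g(\theta_n)<\limsup g(\theta_n)$, then M2 provides a value $c\notin g(\mathcal L)$ between them, contradicting (10). So $g(\theta_n)$ converges. Since $g(\theta_{n+1})-g(T\theta_n)\to0$ by (4), we get $g(T\theta_n)-g(\theta_n)\to0$. Every limit point is therefore in $\mathcal L$. □

**7. Proof of Theorem 7.** We may assume that $H$ has mean zero. All acceptance probabilities are at least $\alpha_-:=\exp\{-\max\Theta\cdot\operatorname{osc}(H)\}$, so $P_\theta(y,\cdot)\ge\alpha_-q_-\mathrm{Leb}$. The upper bound is then (5).

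The series $\hat S_\theta:=\sum_{k\ge0}\{P_\theta^kS-\pi_\theta(S)\}$ converges uniformly in $\theta$ and in the state. Hence $\operatorname{osc}(\hat S_\theta)\le\tau$ for some $\tau$, and $\theta\mapsto\hat S_\theta$ is continuous in the supremum norm. Set

$$\theta_0:=\min\Theta,\qquad n:=\lfloor m^{1/5}\rfloor,\qquad\theta_i:=\theta_0+i/n^2\quad(1\le i\le n).$$

Write $X_k^i$ for the run with parameter $\theta_i$, and define

$$\Delta_k^i:=\hat S_{\theta_i}(X_k^i)-P_{\theta_i}\hat S_{\theta_i}(X_{k-1}^i),\qquad M_k^i:=\sum_{l\le k}\Delta_l^i.$$

The $M^i$ are martingales for the filtration $\{\mathcal F_k\}$ of the seed, with $|\Delta_k^i|\le\tau$. Moreover, $M_m^i$ is within $\tau$ of $m\{\rho_m^{\theta_i,x}(S)-\pi_{\theta_i}(S)\}$. It suffices to prove that $\max_iM_m^i\ge c\sqrt{m\log m}$ with probability tending to one. Below, $c$ and $C$ are positive constants that do not depend on $m$ or on any index.

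7.1. *Two runs do not stay together.*

LEMMA 10. *There is $C_1$ such that, with $B:=\lceil C_1n^2\rceil$, for all large $m$, all $i\ne j$ and all $k_0\ge0$,*

$$\sum_{k=k_0+1}^{k_0+B}\mathbb E\big[(\Delta_k^i-\Delta_k^j)^2\,\big|\,\mathcal F_{k_0}\big]\ge cB.$$

PROOF. Set $D_k:=X_k^j-X_k^i$. This difference changes only at a *disagreement*, that is, when exactly one run accepts. Define

$$h_D:=\theta_iH-\theta_jH(\cdot+D),\qquad\omega(D):=\operatorname{osc}(h_D).$$

Since $h_D$ has mean zero,

$$\omega(D)^2\ge\|h_D\|_2^2=(\theta_i-\theta_j)^2\|H\|_2^2+\theta_i\theta_j\|H-H(\cdot+D)\|_2^2.$$

Let $\ell_1,\ell_2$ be independent frequencies of $H$. By Parseval's identity, the last norm is at least a constant times the distance from $(\ell_1\cdot D,\ell_2\cdot D)$ to $\mathbb Z^2$. This pair is uniform on the two-dimensional torus when $D$ is uniform, and $1/|y|$ is locally integrable in the plane. Therefore,

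$$1/\omega\le Cn^2,\qquad\int\frac{dD}{\omega(D)}\le C.\tag{11}$$

Suppose that the runs are at $y$ and $y+D$, and propose $z$ and $z+D$. Their acceptance probabilities are $e^{-a^+}$ and $e^{-b^+}$, where

$$a=\theta_i\{H(z)-H(y)\},\qquad b=\theta_j\{H(z+D)-H(y+D)\}.$$

Since $a-b=h_D(z)-h_D(y)$, we have

$$\alpha_-|a^+-b^+|\le|e^{-a^+}-e^{-b^+}|\le\omega(D).\tag{12}$$

Let $p(y,D)$ be the probability of a disagreement. Exchanging $y$ and $z$ changes the signs of $a$ and $b$, and $|a^+-b^+|+|a^--b^-|=|a-b|$. Hence

$$\int p(y,D)\,dy\ge\tfrac12\alpha_-q_-\iint|h_D(z)-h_D(y)|\,dy\,dz\ge c\,\omega(D).$$

The last step is the equivalence of norms on the finite-dimensional space of mean-zero trigonometric polynomials with the frequencies of $H$.

Set $p_k:=p(X_k^i,D_k)$ and $\omega_k:=\omega(D_k)$. On $\{v_k\le\alpha_-\}$ both runs accept, so $D_k=D_{k-1}$ and $X_k^i$ has conditional density at least $q_-$. Thus

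$$\mathbb E[p_k\mid\mathcal F_{k-1}]\ge c\,\omega_{k-1},\qquad\mathbb E[p_k/\omega_k\mid\mathcal F_{k-1}]\ge c.\tag{13}$$

At a disagreement, $D_{k+1}=D_k\pm\xi_{k+1}$. By (12), the conditional law of $D_{k+1}$, restricted to this event, has density at most $2q_+\omega_k\le C$. With (11), this gives

$$\mathbb E[1/\omega_{k+1}\mid\mathcal F_k]\le1/\omega_k-p_k/\omega_k+C\omega_k.$$

Write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on $\mathcal F_{k_0}$, and sum over $k_0<k\le k_0+B-3$. By (11) and (13),

$$c(B-3)\le Cn^2+C\sum_k\mathbb E_0\,\omega_k.$$

For $C_1$ large, this yields $\sum_k\mathbb E_0\,\omega_k\ge cB$. By (13) again, $\sum_k\mathbb E_0\,p_{k+1}\ge cB$. So disagreements occur at a positive rate.

Now set $\kappa(D):=\|\hat S_{\theta_0}-\hat S_{\theta_0}(\cdot+D)\|_2$. The function $\hat S_{\theta_0}$ is not almost everywhere constant, since otherwise $S$ would be, by the Poisson equation. It therefore has a nonzero Fourier coefficient at a nonzero frequency, and $\mathrm{Leb}(\kappa<\eta)\to0$ as $\eta\to0$. The density bound above gives

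$$\mathbb P_0\big(\kappa(D_{k+2})\ge\eta\big)\ge\mathbb E_0\,p_{k+1}-C\,\mathrm{Leb}(\kappa<\eta).$$

For a small fixed $\eta$, these probabilities sum to at least $cB$.

Finally, restrict once more to the event that both runs accept. For any $l$,

$$\mathbb E[(\Delta_{l+1}^i-\Delta_{l+1}^j)^2\mid\mathcal F_l]\ge\alpha_-q_-\operatorname{Var}_{\mathrm{Leb}}\big(\hat S_{\theta_i}-\hat S_{\theta_j}(\cdot+D_l)\big).$$

Both $\theta_i$ and $\theta_j$ are within $1/n$ of $\theta_0$. For large $m$, the right side is therefore at least $\alpha_-q_-\eta^2/4$ whenever $\kappa(D_l)\ge\eta$. Taking $l=k+2$ and summing proves the lemma. □

7.2. *The maximum of the martingales.* We use a smooth maximum, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality. Set

$$\beta^2:=\frac{\log n}{16\tau^2m},\qquad\Psi_k:=\frac1\beta\log\Big(\frac1n\sum_ie^{\beta M_k^i}\Big),\qquad w_k^i:=\frac{e^{\beta M_k^i}}{\sum_je^{\beta M_k^j}}.$$

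Then $\Psi_0=0$, $\Psi_m\le\max_iM_m^i$ and $\beta B\to0$.

The weights remain spread out. Let $\bar M_k:=n^{-1}\sum_iM_k^i$. Jensen's inequality gives

$$\sum_i(w_k^i)^2\le n^{-2}\sum_ie^{2\beta(M_k^i-\bar M_k)}.$$

The right side is a submartingale. By Hoeffding's lemma, its mean at time $m$ is at most $n^{-1}e^{8\beta^2\tau^2m}=n^{-1/2}$. By Doob's inequality, with probability tending to one,

$$\max_{k\le m}\sum_i(w_k^i)^2\le1/2.\tag{14}$$

Next write

$$\Psi_k-\Psi_{k-1}=\sum_iw_{k-1}^i\Delta_k^i+\zeta_k,$$

where $\zeta_k\ge0$ by Jensen's inequality. The first terms are bounded martingale increments, so their sum is $O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(\beta m)$.

The second derivative of $\lambda\mapsto\log\sum_iw^i_{k-1}e^{\lambda\Delta_k^i}$ is the variance of $\{\Delta_k^i\}_i$ under the tilted weights. For $0\le\lambda\le\beta$ and $k_0<k\le k_0+B$, these weights are at least $e^{-2\beta\tau B}w_{k_0}^i$. By Taylor's formula, for large $m$,

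$$\sum_{k=k_0+1}^{k_0+B}\zeta_k\ge\frac\beta8Z_{k_0},\qquad Z_{k_0}:=\sum_{i,j}w_{k_0}^iw_{k_0}^j\sum_{k=k_0+1}^{k_0+B}(\Delta_k^i-\Delta_k^j)^2.$$

We have $0\le Z_{k_0}\le4\tau^2B$, and Lemma 10 gives

$$\mathbb E[Z_{k_0}\mid\mathcal F_{k_0}]\ge cB\Big(1-\sum_i(w_{k_0}^i)^2\Big).$$

Sum over the $\lfloor m/B\rfloor$ successive blocks. The centered terms $Z_{k_0}-\mathbb E[Z_{k_0}\mid\mathcal F_{k_0}]$ are orthogonal, so their total is $O_{\mathbb P}(\sqrt{mB})=o_{\mathbb P}(m)$. On the event (14), the conditional means total at least $cm$. Hence, with probability tending to one,

$$\max_iM_m^i\ge\Psi_m\ge c\beta m.$$

Since $\beta m$ is of order $\sqrt{m\log m}$, the proof is complete. □
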